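# A SING–THOMPSON THEOREM FOR DOUBLY STOCHASTIC MATRICES NEAR THE UNIFORM MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when a doubly stochastic matrix of order $n$ can have singular values $1=\sigma_1\ge\dots\ge\sigma_n$ and diagonal $g$. We treat every $n$ under the restriction $\sigma_2+\max_i|ng_i-1|\le c$, where $c$ is a small absolute constant. In this region, a nonnegative solution exists as soon as a real solution with unit row and column sums exists. Weak majorization of $|g_i-1/n|$ by $(\sigma_2,\dots,\sigma_n,0)$ is necessary, and it is sufficient when it holds with a margin of order $1/n$. When each value in $g$ occurs an even number of times, we give an exact necessary and sufficient condition in terms of critical points of real-rooted polynomials.

**Keywords** Doubly stochastic matrix, inverse singular value problem, prescribed entries, Sing–Thompson theorem, majorization.

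**MSC(2010)** 15A29, 15A18, 15B51, 65F18.

## 1. Introduction

An inverse singular value problem asks for a matrix with a given structure and given singular values [3]. When the structure is a prescribed diagonal, the theorem of Sing [13] and Thompson [16] decides solvability by linear inequalities; see [2] for a construction and [10] for a recent proof. Here the matrix must also be doubly stochastic: it is nonnegative and satisfies $He=H^Te=e$, where $e=(1,\dots,1)^T$. The problem was posed by Chen [1].

**DISVP-PE:** Given $1=\sigma_1\ge\dots\ge\sigma_n\ge0$ and $g\in\mathbb R^n$, where $n\ge2$, find a doubly stochastic matrix $H$ with these singular values and with diagonal $g$.

Chen computed solutions by alternating projections and pointed to necessary and sufficient conditions as a challenge. If the diagonal is free, every list $\sigma$ is realized by the construction of Soules [14]. With a prescribed diagonal, the closest criteria known to us concern small orders. Wu and Lin [17] settled the problem for nonnegative matrices of order two, and Hwang and Kim [8] settled the eigenvalue analogue for doubly stochastic matrices of order three.

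In this paper we treat all orders in the region $\sigma_2+\max_i|ng_i-1|\le c$. The constant $c$ is small, and we do not compute it, but it is independent of $n$. Nonnegativity is not automatic there, since a real solution may have negative entries of order $\sigma_2$ while its average entry is $1/n$. We show that nonnegativity can nevertheless always be achieved. We then show that weak majorization decides the problem outside a thin layer of data. For diagonals whose values have even multiplicities, we decide the problem inside this layer as well. For other diagonals the layer contains the partition problem.

We use the following notation. The vector $\operatorname{diag}A$ is the diagonal of $A$, and $\|A\|_{\max}=\max|A_{ij}|$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $x\circ y$ is the entrywise product. The moduli of the entries of $x$ in nonincreasing order are $|x|_{[1]},|x|_{[2]},\dots$. Lists of eigenvalues and singular values are nonincreasing. All constants in $O(\cdot)$ are absolute.

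Section 2 reformulates the problem and states the results. Section 3 contains the proofs. Section 4 gives examples concerning the hypotheses.

## 2. Reformulation

Put
$$d=g-\frac en,\qquad s=(s_1,\dots,s_n)=(\sigma_2,\dots,\sigma_n,0),\qquad \delta=\|d\|_\infty+\frac{s_1}{n}. \tag{2.1}$$
Thus $n\delta=\sigma_2+\max_i|ng_i-1|$. A *signed solution* is a real matrix $M$ with singular values $s$ such that
$$Me=M^Te=0,\qquad \operatorname{diag}M=d. \tag{2.2}$$
Writing $H=M+ee^T/n$, we see that the DISVP-PE is solvable if and only if some signed solution has all entries at least $-1/n$.

For $x\in\mathbb R^N$ and $\tau_1\ge\dots\ge\tau_N\ge0$, define
$$\kappa(x,\tau)=\min_{1\le k\le N}\sum_{i=1}^k\bigl(\tau_i-|x|_{[i]}\bigr),\qquad \mathcal W(\tau)=\{x:\kappa(x,\tau)\ge0\}.$$
So $\kappa$ is the margin by which weak majorization holds. The convex set $\mathcal W(\tau)$ has support function $\sum_i\tau_i|y|_{[i]}$, and hence
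$$\mathcal W(\tau+\tau')=\mathcal W(\tau)+\mathcal W(\tau'). \tag{2.3}$$

### 2.1. The solvability conditions

**Theorem 2.1.** *There are absolute constants $c,C>0$ such that the following statements hold whenever $n\delta\le c$.*

(i) *The DISVP-PE is solvable if and only if a signed solution exists.*

(ii) *It is unsolvable if $\kappa(d,s)<0$, and solvable if $\kappa(d,s)\ge C\delta$.*

Call a vector *paired* if each of its values occurs an even number of times. For $y\in\mathbb R^n$, let $w_1\ge\dots\ge w_{n-1}$ be the zeros of the derivative of $\prod_i(z-y_i)$; we also write $w_k(y)$. For $\varepsilon=\pm1$, set
$$\Phi_\varepsilon(y)=\sum_{k=1}^{n-2}s_k|w|_{[k]}+\varepsilon\operatorname{sgn}(w_1\cdots w_{n-1})\,s_{n-1}|w|_{[n-1]}.$$

**Theorem 2.2.** *Let $g$ be paired. A signed solution exists if and only if there is an $\varepsilon\in\{1,-1\}$ such that*
$$\langle y,d\rangle\le\Phi_\varepsilon(y)\qquad\text{for all }y\in\mathbb R^n. \tag{2.4}$$
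*If in addition $n\delta\le c$, this condition is necessary and sufficient for the DISVP-PE to be solvable.*

For each $\varepsilon$, (2.4) is a convex condition on $g$.

### 2.2. Known results

**Theorem 2.3** (Sing [13], Thompson [16]; see also [10, Section 6])**.** *A real $N\times N$ matrix with singular values $\tau$ and diagonal $x$ exists if and only if $x\in\mathcal W(\tau)$ and*
$$\sum_{i<N}|x|_{[i]}-|x|_{[N]}\le\sum_{i<N}\tau_i-\tau_N. \tag{2.5}$$
*The diagonals of the real matrices $A$ with singular values $\tau$ and $\varepsilon\det A\ge0$ form the convex hull $\mathcal T_\varepsilon(\tau)$ of the signed permutations of $\tau$ whose signs have product $\varepsilon$.*

**Theorem 2.4** (Schur, Horn [7])**.** *The diagonals of the real symmetric matrices with spectrum $\alpha$ form the convex hull $\mathcal P(\alpha)$ of the permutations of $\alpha$, which is the set of vectors majorized by $\alpha$.*

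**Theorem 2.5** (Fan [5], Theobald [15])**.** *Real symmetric matrices $A,B$ with spectra $\alpha,\beta$ satisfy $\operatorname{tr}AB\le\sum\alpha_k\beta_k$. Equality holds if and only if one orthonormal basis diagonalizes both, with both spectra in nonincreasing order.*

**Theorem 2.6** (Fulton [6, Theorem 3])**.** *If three lists are the spectra of Hermitian matrices $A,B,A+B$, then they are the spectra of real symmetric matrices $A',B',A'+B'$.*

## 3. Solvability analysis

### 3.1. Controlling the entries

We first show that a small margin forces small entries.

**Lemma 3.1.** *If a real square matrix $A$ has singular values $\tau$ and diagonal $x$, then $\|A\|_{\max}\le5(\|x\|_\infty+\kappa(x,\tau))$.*

**Proof.** Let $k$ attain the minimum defining $\kappa=\kappa(x,\tau)\ge0$, and put $\nu=\|x\|_\infty+\kappa$. Then $\tau_k\le\frac1k\sum_{i\le k}\tau_i\le\nu$. Let $A'$ have the singular vectors of $A$ and the singular values $(\tau_i-\tau_k)_+$, so that $\|A-A'\|\le\tau_k$.

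The singular value decomposition gives $A'_{ij}=\langle a_i,b_j\rangle$, where the numbers $\rho_i=(\|a_i\|^2+\|b_i\|^2)/2$ have sum $\sum_{i\le k}\tau_i-k\tau_k$. We have $\rho_i\ge|A'_{ii}|$ and
$$\sum_i|A'_{ii}|\ge\sum_{i\le k}|x|_{[i]}-k\tau_k=\sum_i\rho_i-\kappa.$$
Hence $\rho_i\le|A'_{ii}|+\kappa\le2\nu$ for every $i$, and $|A_{ij}|\le2\sqrt{\rho_i\rho_j}+\tau_k\le5\nu$. □

**Lemma 3.2.** *Let $N\ge3$, $x\in\mathcal W(\tau)$ and $L=5(\|x\|_\infty+\frac1N\sum\tau_i)$. There is a real matrix $A$ with singular values $\tau$ and $\|A\|_{\max}\le30L$ whose diagonal differs from $x$ in at most one position.*

**Proof.** Assume $L>0$. Replace the entries of $x$ in positions $3,6,\dots,3j$ by $L$. Choose $0\le j\le\lfloor N/3\rfloor$ as large as possible such that the new vector $x'$ lies in $\mathcal W(\tau)$. Each replacement lowers $\kappa$ by at most $L$, and $\lfloor N/3\rfloor L\ge\sum\tau_i$. Therefore $\kappa(x',\tau)\le L$.

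If (2.5) fails for $x'$, raise the modulus of a smallest entry to $\tau_N-\sum_{i<N}(\tau_i-|x'|_{[i]})$. Since $x'\in\mathcal W(\tau)$, this number is at most $|x'|_{[N-1]}$ and at most $\tau_N$. So (2.5) now holds, and the margin remains in $[0,L]$. Theorem 2.3 gives a matrix with this diagonal, and Lemma 3.1 bounds its entries by $10L$.

Each of its first $j$ diagonal $3\times3$ blocks has norm at least $L\ge3\|x\|_\infty$. By Theorem 2.3, orthogonal factors on the two sides of such a block restore the corresponding three entries of $x$. Applying these factors to the whole matrix multiplies $\|\cdot\|_{\max}$ by at most $3$. □

The next lemma uses Soules bases [4, 14]. A *chain* is a sequence of partitions of $\{1,\dots,N\}$ that starts with one part and splits one part in two at each step. Let $E_k$ be the orthogonal projection that averages over the parts present after $k$ steps. Then $E_k-E_{k-1}=z_kz_k^T$, where the $z_k$ are orthonormal and orthogonal to $e$.

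**Lemma 3.3.** *Partition $\{1,\dots,N\}$ into $m$ blocks whose sizes differ by a factor of at most two. Let a permutation $\pi$ map each block onto a different block. Some chain reaches this partition and has the following property. For every continuation to $r\ge m-1$ steps and all $\tau_1\ge\dots\ge\tau_r\ge0$, the matrix*
$$W=\sum_{k=1}^r\tau_kz_kz_k'^T,\qquad (z'_k)_{\pi(i)}=(z_k)_i,$$
*satisfies $W_{ij}\ge-\tau_1/N$ and $|W_{ii}|\le6\tau_1/N$.*

**Proof.** Select at least $m/3$ blocks, none of which is mapped onto a selected block. Their union has at least $N/6$ elements. Split off the other blocks one at a time, and then separate the selected blocks. With $\tau_{r+1}=0$,
$$W_{i,\pi(j)}=\sum_{k=1}^r(\tau_k-\tau_{k+1})(E_k)_{ij}-\frac{\tau_1}N.$$
The lower bound follows because $E_k$ is nonnegative. A part containing both $j$ and $\pi(j)$ contains all selected blocks, so $(E_k)_{\pi(j),j}\le6/N$. This gives the diagonal bound. □

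The last lemma will allow a single singular value to correct errors in the whole diagonal.

**Lemma 3.4.** *Let $4\le\ell\le11$ and $\gamma\in\mathbb R$, with $\gamma=0$ if $\ell>4$. On the set of $(\xi,\eta)\in\mathbb R^\ell\times(0,\infty)$ with $\|\xi\|_\infty\le\eta$, there are continuous functions $u,v$ with values in $\mathbb R^\ell$ such that*
$$e^Tu=e^Tv=0,\qquad u\circ v=\gamma e+\xi,$$
$$\|u\|^2,\|v\|^2\ge2\eta,\qquad \tfrac12(\|u\|^2+\|v\|^2)\le\ell|\gamma|+O(\eta).$$

**Proof.** Changing the signs of $v,\gamma,\xi$ if necessary, assume $\gamma\ge0$. Put $x=\gamma e+\xi$ and
$$(b_1,\dots,b_{\ell-2})=\sqrt{2\eta}\,(1,\dots,1,3-\ell),\qquad a_i=\sqrt{x_i+b_i^2}\quad(i\le\ell-2).$$
The number $L=\frac12\sum_{i\le\ell-2}a_i$ satisfies $\gamma+\eta\le L^2\le\gamma+O(\eta)$. With $\Delta=(x_{\ell-1}-x_\ell)/2$, set
$$a_{\ell-1}=-L-\frac\Delta{2L},\quad a_\ell=-L+\frac\Delta{2L},\quad b_{\ell-1}=-b_\ell=\Bigl(L^2+\frac{\Delta^2}{4L^2}-\frac{x_{\ell-1}+x_\ell}2\Bigr)^{1/2}.$$
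Then $a$ and $b$ are real and have sum zero, $a_i^2-b_i^2=x_i$, and $b_i^2=O(\eta)$ for all $i$.

Take $u=a+b$ and $v=a-b$. The upper bound follows from $\frac12(\|u\|^2+\|v\|^2)=e^Tx+2\|b\|^2$. The last two entries of each of $u,v$ have sum $-2L$, which gives the lower bound. □

### 3.2. Solving the problem with a margin

**Proposition 3.1.** *There is an absolute constant $C$ such that, if $\delta>0$ and $\kappa(d,s)\ge C\delta$, then some signed solution has all entries at least $-O(\delta)$.*

**Proof.** Since $C\delta\le\kappa(d,s)\le s_1\le n\delta$, we have $n\ge C$. We may therefore assume that $n$ exceeds any fixed constant. Let $\theta=K\delta$, where the absolute constant $K\ge8$ is chosen in Case 1. Let $r$ be the number of indices $k$ with $s_k\ge\theta$. The constant $C$ is chosen last, and no implied constant depends on it.

**Case 1: $r\ge n/10$.** Partition the indices into $m$ blocks of sizes $30$ and $31$, with at least three of each size. Let $\pi$ permute the blocks of each size cyclically. Continue the chain of Lemma 3.3 in rounds. In each round, split one more point off every block that is not yet fully separated. We obtain
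$$W=\sum_{k=1}^{n-1}s_kz_kz_k'^T,\qquad W_{ij}\ge-\delta,\qquad \|d-\operatorname{diag}W\|_\infty\le6\delta.$$

For a block $I$, consider the pairs $(l,k)$ such that $l\ge m$, step $k$ belongs to one of the first two rounds, and both $z_l$ and $z'_k$ are supported on $I$. For these pairs $k<3m\le r$, so $s_k\ge\theta$.

The vectors $z_l$ in question form a basis of the zero-sum vectors on $I$. Up to numbering and scaling, the two vectors $z'_k$ are
$$(|I|-1,-1,\dots,-1),\qquad(0,|I|-2,-1,\dots,-1).$$
The products $z_l\circ z'_k$ span $\mathbb R^I$. Indeed, if $y$ is orthogonal to all of them, then $y\circ z'_k$ is constant on $I$ for both $k$, and this forces $y=0$. Only finitely many configurations of a block occur. Hence, using the pairs of all blocks, every $x\in\mathbb R^n$ has a representation
$$x=\sum c_{lk}\,z_l\circ z'_k,$$
with coefficients that are linear in $x$ and of size $O(\|x\|_\infty)$.

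Define the skew-symmetric matrices
$$S=\sum_{s_k\ge s_l}\frac{c_{lk}}{s_k}(z_lz_k^T-z_kz_l^T),\qquad S'=\sum_{s_k<s_l}\frac{c_{lk}}{s_l}(z'_lz_k'^T-z'_kz_l'^T).$$
They annihilate $e$, and
$$Z:=SW+WS'=\sum c_{lk}\Bigl(z_lz_k'^T-\frac{\min(s_k,s_l)}{\max(s_k,s_l)}\,z_kz_l'^T\Bigr).$$
For a pair belonging to $I$, the vectors $z_k$ and $z'_l$ are supported on the distinct blocks $\pi^{-1}(I)$ and $\pi(I)$. Thus $\operatorname{diag}Z=x$.

Restrict $x$ to the cube $\|x\|_\infty\le7\delta$. Each index occurs in $O(1)$ pairs. Therefore $\|Z\|=O(\delta)$ and $\|S\|,\|S'\|=O(1/K)$, with constants independent of $K$. The matrix $M(x)=\exp(S)W\exp(S')$ satisfies
$$M(x)-W=\int_0^1\exp(tS)\,Z\exp(tS')\,dt.$$
Hence $\|M(x)-W\|=O(\delta)$ and $\|M(x)-W-Z\|=O(\delta/K)$. Fix $K$ so that the latter norm is at most $\delta$.

The continuous map $x\mapsto d-\operatorname{diag}(M(x)-Z)$ now sends the cube into itself. By Brouwer's theorem it has a fixed point. There $M(x)$ is a signed solution, and its entries are at least $-O(\delta)$.

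**Case 2: $r<n/10$.** Order the indices so that $d$ is monotone. Write $n=8m+\ell$ with $4\le\ell\le11$; then $r<n/10\le m$. Divide the indices into consecutive blocks $I_1,\dots,I_m$ of size eight and a tail of size $\ell$. The *cells* are the tail and the two halves of each block. Let $\mathcal V$ be the space of vectors with sum zero on each cell.

As in [9], we use a Hadamard matrix to obtain constant diagonals. Take one of order eight, with rows $h_1=e$, $h_2=(1,1,1,1,-1,-1,-1,-1)$, $h_3,\dots,h_8$. Let $F_j$ be the $n\times m$ matrix whose $q$th column is $h_j/\sqrt8$ on $I_q$ and zero elsewhere. The $F_j$ are isometries with orthogonal ranges, and the diagonal of $F_jAF_j^T$ equals $A_{qq}/8$ on $I_q$.

Put $t_q=\sum_{i\in I_q}d_i$. Then $\|t\|_\infty\le8\delta$, and monotonicity gives
$$\sum_q\sum_{i\in I_q}|d_i-t_q/8|\le16\delta. \tag{3.1}$$

*Step 1.* We construct a subspace $\mathcal U$, matrices $M_L,M_S$ and a vector $x^0$ with the following properties.

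(a) $\mathcal U\subseteq F_1(e^\perp)+\operatorname{range}F_2$. The row and column spaces of $M_L$ lie in $\mathcal U$, and its entries are at least $-O(\delta)$.

(b) The row and column spaces of $M_S$ lie in $\mathcal U^\perp$. Moreover, $\|M_S\|\le\theta$ and $\operatorname{rank}M_S\le\dim\mathcal U^\perp-2$.

(c) $M_L+M_S$ has singular values $s_2,\dots,s_{n-1},0,0$.

(d) $x^0$ is constant on each block and zero on the tail. Moreover, $\|x^0\|_\infty\le\delta$, $\|x^0\|_1\le s_1-C\delta$, and
$$\|d-x^0-\operatorname{diag}(M_L+M_S)\|_1=O(\delta).$$

Put $\Gamma=68+6K$. Suppose first that the mean of $s_2,\dots,s_{m+1}$ is less than $\Gamma\delta$. Enter $s_2,\dots,s_{8m+1}$, in this order, in an $8\times m$ array. Fill the first $r$ columns row by row, starting with row 2, and fill the remaining columns one at a time. The rows $\tau^1,\dots,\tau^8$ are nonincreasing, and all entries outside row 2 are less than $\theta$.

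With $\tau^0=(s_1-C\delta,0,\dots,0)$, we claim that $t\in\mathcal W(\tau^0+\dots+\tau^8)$. For $k<r$, the $k$th inequality holds because the first $k$ entries of $\tau^2$ are at least $\theta\ge\|t\|_\infty$. For $k\ge r$, the first $k$ columns contain $s_2,\dots,s_{8k+1}$, and the inequality follows from
$$\sum_{i\le k}|t|_{[i]}\le\sum_{i\le8k}|d|_{[i]}\le\sum_{i\le8k}s_i-C\delta.$$

By (2.3), $t=t^0+\dots+t^8$ with $t^j\in\mathcal W(\tau^j)$. Replace $t^j_q$ by $t_q|t^j_q|/\sum_i|t^i_q|$, with $0/0=0$. No modulus increases, and now $|t^j_q|\le|t_q|$.

For $1\le j\le8$, apply Lemma 3.2 to $(t^j,\tau^j)$ to obtain $A_j$ with $\|A_j\|_{\max}=O(\delta)$. Let $D$ be a diagonal matrix that carries $s_{8m+2},\dots,s_{n-1}$ on the tail and is zero elsewhere. Set
$$\mathcal U=\operatorname{range}F_2,\quad M_L=F_2A_2F_2^T,\quad M_S=D+\sum_{j\ne2}F_jA_jF_j^T,\quad x^0|_{I_q}=t^0_q/8.$$
Properties (a)–(d) hold. The error in (d) comes only from (3.1), from the tail, and from one diagonal position of each $A_j$.

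Suppose next that the mean of $s_2,\dots,s_{m+1}$ is at least $\Gamma\delta$. Consider the lists $(s_j,\dots,s_{j+m-1})$ for $2\le j\le m+1$. The last has mean less than $\theta$, and consecutive means differ by at most $s_1/m\le10\delta$. So one of these lists, say $\tau$, has mean in $[\Gamma\delta,(\Gamma+10)\delta]$.

Apply Lemma 3.3 in order $m$, with singleton blocks and a cyclic permutation, to the other $m-1$ members of $s_2,\dots,s_{2m}$. Call the resulting matrix $A_1$. Distribute $s_{2m+1},\dots,s_{8m}$ over diagonal matrices $A_3,\dots,A_8$. Let the diagonal matrix $D$ carry $s_{8m+1},\dots,s_{n-1}$ on the tail.

The vector $p=t-\sum_{j\ne2}\operatorname{diag}A_j$ satisfies $\|p\|_\infty\le8\delta+60\delta+6\theta=\Gamma\delta$, so $p\in\mathcal W(\tau)$. Let $A_2$ be given by Lemma 3.2 for $(p,\tau)$. Then (a)–(d) hold with $x^0=0$ and
$$\mathcal U=F_1(e^\perp)+\operatorname{range}F_2,\quad M_L=\sum_{j\le2}F_jA_jF_j^T,\quad M_S=D+\sum_{j\ge3}F_jA_jF_j^T.$$

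*Step 2.* We use $s_1$ to remove the error. Let $f$ be a zero-sum unit vector that is constant on the tail and constant on its complement. Then $e$, $f$, $\mathcal U$ and $\mathcal V$ are mutually orthogonal.

A reflection changes a matrix of norm at most $\theta$ by a matrix of rank at most one and norm at most $2\theta$. It therefore changes the diagonal by at most $2\theta$ in the $1$-norm. By (b), at most two reflections of $\mathcal U^\perp$ on each side make $e$ and $f$ left and right null vectors of $M_S$. We assume that this has been done; (a)–(d) remain valid.

For $0\ne u\in\mathcal V$, let $Q_u$ be the reflection exchanging $f$ and $u/\|u\|$. It depends continuously on $u$, and it fixes $e$ and every vector of $\mathcal U$. There is an $R=O(\delta)$ such that
$$\|d-x^0-\operatorname{diag}(M_L+Q_uM_SQ_v)\|_1\le R\qquad(u,v\in\mathcal V\setminus\{0\}). \tag{3.2}$$

Let $\|\xi\|_1\le R$ and $\lambda\in\Lambda=[\delta/n,6\delta]$. On each cell $G$, apply Lemma 3.4 with $\gamma$ the value of $x^0$ and $\eta=\|\xi|_G\|_\infty+\lambda$. This gives nonzero $u,v\in\mathcal V$, continuous in $(\xi,\lambda)$, with
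$$u\circ v=x^0+\xi,\qquad \|u\|_\infty^2,\|v\|_\infty^2=O(\delta).$$
There are at least $n/11$ cells, so at $\lambda=6\delta$ we have $\|u\|\|v\|\ge n\delta\ge s_1$. At $\lambda=\delta/n$ we have
$$\|u\|\|v\|\le\|x^0\|_1+O(R+\delta)\le s_1,$$
provided that the absolute constant $C$ is large enough.

Map $(\xi,\lambda)$ to the pair consisting of the vector in (3.2) and the point of $\Lambda$ nearest to $\lambda+s_1-\|u\|\|v\|$. By Brouwer's theorem this map has a fixed point. The two endpoint inequalities force $\|u\|\|v\|=s_1$ there. Hence
$$M=Q_u(M_L+M_S+s_1ff^T)Q_v=M_L+Q_uM_SQ_v+uv^T$$
has diagonal $d$. The first expression shows that $M$ has singular values $s$ and zero row and column sums. The second shows that its entries are at least $-O(\delta)$. □

**Proof of Theorem 2.1.** If $\delta=0$, take $H=ee^T/n$. Let $\delta>0$. If $\kappa(d,s)<0$, Theorem 2.3 excludes a signed solution. If $0\le\kappa(d,s)<C\delta$, Lemma 3.1 bounds the entries of every signed solution by $5(C+1)\delta$. If $\kappa(d,s)\ge C\delta$, Proposition 3.1 applies.

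Thus, whenever a signed solution exists, there is one with entries at least $-C'\delta$, where $C'$ is absolute. Both assertions follow with $c=1/C'$. □

### 3.3. Solving the problem for paired diagonals

For $y\in\mathbb R^N$, put $T_y=PYP$, where $P=I-ee^T/N$ and $Y$ is the diagonal matrix with diagonal $y$. If $B$ has zero row and column sums, then
$$\langle y,\operatorname{diag}B\rangle=\operatorname{tr}T_yB.$$
We regard such matrices as operators on $e^\perp$, so their spectra have $N-1$ members.

The spectrum of $T_y$ is $w(y)$; see Pereira [12] and Malamud [11]. We also need the eigenspaces. Let $G_1,\dots,G_r$ be the level sets of $y$, with values $\eta_1>\dots>\eta_r$. Then $T_y$ acts as $\eta_j$ on the space $\mathcal E_j$ of zero-sum vectors supported on $G_j$. Each interval $(\eta_{j+1},\eta_j)$ contains a zero $\omega_j$ of $\sum_i(y_i-\omega)^{-1}$. The unit vector $\zeta_j$ proportional to $((y_i-\omega_j)^{-1})_i$ is an eigenvector for $\omega_j$. By counting dimensions,
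$$e^\perp=\mathcal E_1\oplus\langle\zeta_1\rangle\oplus\mathcal E_2\oplus\dots\oplus\langle\zeta_{r-1}\rangle\oplus\mathcal E_r, \tag{3.3}$$
with strictly decreasing eigenvalues. Each $\zeta_j$ is real and constant on every level set.

Let $\mathcal D(\beta)$ be the set of diagonals of real symmetric operators on $e^\perp$ with spectrum $\beta$, and let $\mathcal C(\beta)$ be its convex hull. By Theorem 2.5, the support function of $\mathcal C(\beta)$ is $\sum\beta_kw_k(y)$. The set $\mathcal D(\beta)$ need not be convex; for example, $\mathcal D(1,0)$ is a circle. The next two lemmas show that suitable sums are convex.

**Lemma 3.5.** $\mathcal D(\beta)+\mathcal D(\beta)=2\,\mathcal C(\beta)$.

**Proof.** We pass through complex matrices. For a Hermitian operator $B$ on $e^\perp$, let $\mathcal R(B)$ be the real space of vectors $\operatorname{diag}[S,B]$, where $S$ is a skew-Hermitian operator on $e^\perp$. A real vector $y$ is orthogonal to $\mathcal R(B)$ if and only if $B$ commutes with $T_y$. In that case $B$ preserves the summands of (3.3), and its restrictions $B_j$ to $\mathcal E_j$ satisfy $\mathcal R(B_j)\subseteq\mathcal R(B)$.

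We first observe that each eigenvalue of $B$ has a unit eigenvector $x$ with $\operatorname{Im}x\in\mathcal R(B)$. This is clear if $\mathcal R(B)$ contains all real zero-sum vectors. Otherwise $B$ commutes with $T_y$ for some nonconstant $y$. We then take some $\zeta_j$, or apply induction on $N$ to some $B_j$.

Now let $h\in\mathcal C(\beta)$. Among Hermitian operators with spectrum $\beta$, let $B$ minimize the norm of $y=h-\operatorname{diag}B$. Then $y\perp\mathcal R(B)$, so $B$ preserves (3.3).

Suppose that $B$ has eigenvalues $\mu,\mu'$ on summands where $T_y$ acts as $\omega,\omega'$, with $(\mu-\mu')(\omega-\omega')<0$. Choose corresponding unit eigenvectors $x,x'$, each being either some $\zeta_j$ or a vector given by the observation for some $B_j$. The vector $\operatorname{Im}(x\circ\overline{x'})$ is zero or a real multiple of $\operatorname{Im}x$ or $\operatorname{Im}x'$. So it lies in $\sum_j\mathcal R(B_j)$.

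For $S_1=\mathrm i(x'x^*+xx'^*)$ we have
$$\operatorname{diag}[S_1,B]=2(\mu-\mu')\operatorname{Im}(x\circ\overline{x'}).$$
Hence there is a skew-Hermitian operator $S_0$ commuting with $T_y$ such that $\operatorname{diag}[S_0+S_1,B]=0$. Let $B(t)$ be the conjugate of $B$ by $\exp(tS_0)\exp(tS_1)$. Then $\operatorname{diag}B(t)-\operatorname{diag}B$ vanishes to second order at $t=0$, and
$$\operatorname{tr}T_y(B(t)-B)=-(\mu-\mu')(\omega-\omega')\sin^2t.$$
Consequently
$$\|h-\operatorname{diag}B(t)\|^2=\|y\|^2+2(\mu-\mu')(\omega-\omega')t^2+o(t^2),$$
which contradicts minimality.

The eigenvalues of $B$ and $T_y$ are therefore similarly ordered. It follows that $\langle y,\operatorname{diag}B\rangle=\sum\beta_kw_k(y)\ge\langle y,h\rangle$, and so $y=0$.

Finally, $B$ and $\overline B$ both have spectrum $\beta$, and $B+\overline B$ is real symmetric. By Theorem 2.6 and a real orthogonal conjugation on $e^\perp$, we can write $B+\overline B=B'+B''$ with $B',B''$ real symmetric of spectrum $\beta$. Thus $2h\in\mathcal D(\beta)+\mathcal D(\beta)$. The reverse inclusion is immediate. □

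**Lemma 3.6.** *If $\alpha_1\ge\beta_1\ge\alpha_2\ge\dots\ge\beta_{m-1}\ge\alpha_m$, then*
$$\mathcal P(\alpha)+\mathcal C(\beta)=\mathcal P(\alpha)+\mathcal D(\beta).$$

**Proof.** Put $\gamma=\sum\alpha_i-\sum\beta_i$. Interlacing gives $\sum_{i\le k}\beta_i\le\sum_{i\le k}\alpha_i$ and $\gamma+\sum_{i<k}\beta_i\le\sum_{i\le k}\alpha_i$. So $\alpha$ majorizes $(\beta,\gamma)$. Applying Theorem 2.4 to the matrices $B+\gamma ee^T/m$, we get $\mathcal C(\beta)+\gamma e/m\subseteq\mathcal P(\alpha)$. Hence the compact convex sets
$$\mathcal Q_\rho=(1-\rho)\mathcal P(\alpha)+\rho\bigl(\mathcal C(\beta)+\gamma e/m\bigr),\qquad0\le\rho\le1,$$
decrease continuously with $\rho$. They lie in one hyperplane with normal $e$. We prove by induction on $m$ that
$$\mathcal Q_\rho+\mathcal C(\beta)=\mathcal Q_\rho+\mathcal D(\beta)\qquad(0\le\rho\le1). \tag{3.4}$$
The case $m=1$ is trivial.

Let $t$ belong to the left side. Take the largest $\rho'\in[\rho,1]$ with $t\in\mathcal Q_{\rho'}+\mathcal C(\beta)$. If $\rho'=1$, Lemma 3.5 gives $t\in\mathcal Q_1+\mathcal D(\beta)$, as required.

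Otherwise, separate $t$ from $\mathcal Q_{\rho''}+\mathcal C(\beta)$ by zero-sum unit vectors and let $\rho''\downarrow\rho'$. A limit vector $y$ is nonconstant, and $t$ maximizes $\langle y,\cdot\rangle$ on $\mathcal Q_{\rho'}+\mathcal C(\beta)$. Thus $t$ lies in the sum of the faces of the two summands in direction $y$.

Let $m_j=|G_1|+\dots+|G_j|$ for the level sets of $y$, with $m_0=0$, and put
$$\alpha^j=(\alpha_{m_{j-1}+1},\dots,\alpha_{m_j}),\qquad\beta^j=(\beta_{m_{j-1}+1},\dots,\beta_{m_j-1}).$$
These lists interlace. The face of $\mathcal P(\alpha)$ in direction $y$ is $\prod_j\mathcal P(\alpha^j)$. By Theorem 2.5 and (3.3), the maximizers in $\mathcal D(\beta)$ form the set
$$q+\prod_j\mathcal D(\beta^j),\qquad q=\sum_{j<r}\beta_{m_j}\,\zeta_j\circ\zeta_j.$$
So the face of $\mathcal C(\beta)$ is $q+\prod_j\mathcal C(\beta^j)$. The face of $\mathcal Q_{\rho'}$ is then a translate of the product of the sets $\mathcal Q_{\rho'}$ formed from the pairs $(\alpha^j,\beta^j)$.

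Each $G_j$ has fewer than $m$ elements. The induction hypothesis, applied on each $G_j$, gives $t\in\mathcal Q_{\rho'}+\mathcal D(\beta)\subseteq\mathcal Q_\rho+\mathcal D(\beta)$. This proves (3.4), and $\rho=0$ gives the lemma. □

**Proposition 3.2.** *Let $n=2m$, $d=\frac12(t,t)$ and $\lambda_1\ge\dots\ge\lambda_{n-1}$. Put $\alpha=(\lambda_1,\lambda_3,\dots)$ and $\beta=(\lambda_2,\lambda_4,\dots)$. Then*
$$d\in\mathcal C(\lambda)\iff t\in\mathcal P(\alpha)+\mathcal C(\beta)\iff d\in\mathcal D(\lambda).$$

**Proof.** Let $d\in\mathcal C(\lambda)$ and $y\in\mathbb R^m$, and let $y^\downarrow$ be the nonincreasing rearrangement of $y$. The critical points of $\prod(z-y_i)^2$ are $y^\downarrow_1\ge w_1(y)\ge y^\downarrow_2\ge\dots\ge y^\downarrow_m$. Testing $d$ against $(y,y)$ therefore gives
$$\langle y,t\rangle\le\sum\alpha_ky^\downarrow_k+\sum\beta_kw_k(y).$$
Hence $t\in\mathcal P(\alpha)+\mathcal C(\beta)$.

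If $t$ lies in this set, Lemma 3.6 and Theorem 2.4 give $t=\operatorname{diag}(A+B)$. Here $A$ is real symmetric on $\mathbb R^m$ with spectrum $\alpha$, and $B$ is real symmetric on $e^\perp$ with spectrum $\beta$. The matrix
$$\frac12\begin{pmatrix}B+A&B-A\\B-A&B+A\end{pmatrix}$$
shows that $d\in\mathcal D(\lambda)$. Finally, $\mathcal D(\lambda)\subseteq\mathcal C(\lambda)$. □

**Proof of Theorem 2.2.** Let $\mathcal M_\varepsilon$ be the set of real operators on $e^\perp$ with singular values $s_1,\dots,s_{n-1}$ and $\varepsilon\det\ge0$. Write $\mathcal T_\varepsilon=\mathcal T_\varepsilon(s_1,\dots,s_{n-1})$. Theorem 2.3, applied in an orthonormal eigenbasis of $T_y$, gives
$$\max_{M\in\mathcal M_\varepsilon}\langle y,\operatorname{diag}M\rangle=\max_{\mu\in\mathcal T_\varepsilon}\sum\mu_kw_k(y)=\Phi_\varepsilon(y).$$
This proves necessity. It also shows that (2.4) implies $d=\operatorname{diag}X$ for some $X$ in the convex hull of $\mathcal M_\varepsilon$.

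Let $\mu$ be the spectrum of $(X+X^T)/2$. It is the diagonal of $X$ in an orthonormal basis of $e^\perp$, so $\mu\in\mathcal T_\varepsilon$ by convexity. By Theorem 2.3, some $M_0\in\mathcal M_\varepsilon$ has diagonal $\mu$ in that basis. The spectrum $\lambda$ of $(M_0+M_0^T)/2$ majorizes $\mu$ by Theorem 2.4. Hence, for every $y$,
$$\langle y,d\rangle\le\sum\mu_kw_k(y)\le\sum\lambda_kw_k(y),$$
that is, $d\in\mathcal C(\lambda)$.

Since $d$ is paired, Proposition 3.2 applies after renumbering and gives $d\in\mathcal D(\lambda)$. So there is an orthogonal operator $Q$ on $e^\perp$ such that $Q(M_0+M_0^T)Q^T/2$ has diagonal $d$. Then $QM_0Q^T$ is a signed solution. The last assertion follows from Theorem 2.1(i). □

## 4. Examples

We use the fact that a real matrix whose trace equals the sum of its singular values is symmetric positive semidefinite.

**Example 4.1.** Finitely many linear inequalities cannot replace (2.4). Let $n=6$, $\sigma=(1,a,a,0,0,0)$ with $0<a\le1/6$, and $d=\frac a2(t,t)$ with $t\ge0$ and $t_1+t_2+t_3=2$. Every such $d$ satisfies the conditions of Theorem 2.3 for $s$.

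A signed solution must be positive semidefinite, and its entries are at least $-a\ge-1/6$. By Proposition 3.2, the DISVP-PE is solvable exactly when
$$t\in\mathcal P(1,0,0)+\mathcal C(1,0).$$
This set is the sum of a triangle and its inscribed disc, so its boundary contains circular arcs.

**Example 4.2.** The margin in Theorem 2.1(ii) has the right order, and Theorem 2.2 fails without pairing. Let $n\ge3$ be odd, $d=ae$ and $s=((n+4)a,0,\dots,0)$, with $a>0$ arbitrarily small. Then $\kappa(d,s)=4a>\delta$. Condition (2.4) holds, because $y$ and $w(y)$ have the same mean.

Suppose that $uv^T$ is a signed solution, with $\|u\|=\|v\|$, and put $x=(u+v)/2$. Then $x_i^2\ge a$ and $e^Tx=0$. At least $(n+1)/2$ entries have the same sign, so $\|x\|_1\ge(n+1)\sqrt a$. This gives the contradiction
$$s_1=2\|x\|^2-na\ge\frac{2(n+1)^2}{n}a-na>(n+4)a.$$

**Example 4.3.** Given positive integers $k_1,\dots,k_n$, let $d_i=ak_i^2$ and $s=(\sum d_i,0,\dots,0)$, with $a>0$ so small that $n\delta\le c$. Then $\kappa(d,s)=0$. A signed solution must be $xx^T$ with $x_i=\pm\sqrt a\,k_i$. Hence the DISVP-PE is solvable exactly when the $k_i$ can be divided into two groups with equal sums. An exact criterion for all unpaired diagonals would therefore decide the partition problem.

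**Example 4.4.** Neither part of the restriction $n\delta\le c$ can be dropped from Theorem 2.1(i). For $d=(a,a,0,\dots,0)$ and $s=(2a,0,\dots,0)$, the only signed solution has $M_{12}=-a$. So the DISVP-PE is unsolvable once $g_1>2/n$.

For odd $n\ge3$, $g=e/n$ and $\sigma=e$, any skew-symmetric orthogonal operator on $e^\perp$ is a signed solution. However, an orthogonal doubly stochastic matrix is a permutation matrix, and it cannot have diagonal $e/n$.

## 5. Conclusion

For every order, and for data with $\sigma_2+\max_i|ng_i-1|\le c$, we have shown that nonnegativity adds no obstruction to the DISVP-PE. In this region weak majorization decides solvability outside the layer $0\le\kappa(d,s)<C\delta$, and condition (2.4) decides it exactly for paired diagonals. Since permuting columns preserves singular values and double stochasticity, the results also apply when one entry is prescribed in each row and each column.

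Our proof gives only a small value of $c$, while Example 4.4 shows that $c<1$. The largest region in which Theorem 2.1(i) holds, and the additional conditions that nonnegativity imposes outside it, remain open.
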